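# A square-root law for communication in modular Gaussian tracking

Claude

*Autonomous unpublished manuscript*

## Abstract

A tracker can be assembled from modules that describe one latent feature with different dynamics. We ask how much the modules must tell each other to be as accurate as a monolithic tracker that knows every model. We consider a fixed number of time-varying linear-Gaussian modules with state dimension $n$, a scalar feature, and trajectory covariances whose spectra lie in a fixed interval $[1/\kappa,\kappa]$. Each module knows its own model in advance. Observations, occlusion times and random bits are public.

We give an online filter that comes within a factor $1+\varepsilon$ of the monolithic mean squared error while exchanging $\sqrt n\,\mathrm{polylog}\,n$ bits per frame on average. The exponent $1/2$ is optimal already for two modules: for every $\delta>0$ and $R\ge1$ there is a $\kappa$ such that, for large $n$, any filter using $n^{1/2-\delta}$ bits per frame loses a factor $R$ on some model with occlusions. If estimates may be delayed by $d=o(n)$ frames, both results hold, up to logarithmic factors, with $n/(\sqrt n+d)$ in place of $\sqrt n$.

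*Keywords:* Multi-chain models; Products of experts; Kalman filtering; Communication complexity; Fisher information

## 1. Introduction

Tracking systems are usually built from parts. One part may follow the local motion of an image feature while another models the object that carries it. The parts can be designed separately, but once they influence each other their errors become correlated, and neither has the knowledge needed to compute the correlation.

Taycher, Fisher and Darrell [20] gave such systems a probabilistic meaning. In their multi-chain model, several Markov chains share a latent feature, and the prior on its trajectory is the normalized product of the individual priors. They sought inference that keeps the modules separate and still carries uncertainty correctly between them. Their online filter exchanges only beliefs about the current feature, and their batch algorithm alternates between the chains.

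Their analysis gives conditions under which, in a single linear-Gaussian step, a product of two models improves on both factors. It leaves open whether separate modules can attain the accuracy that the product model offers. With unlimited messages they can, since each could publish its model. The question is therefore how large the messages must be.

We answer this for well-conditioned linear-Gaussian modules that know their own models in advance and share a scalar feature. One might expect the answer to be governed by the feature dimension, which is one, or by the state dimension $n$. It is governed by $\sqrt n$.

- **Upper bound (Theorem 2).** An average of $\sqrt n\,\mathrm{polylog}\,n$ bits per frame recovers the monolithic posterior means and variances to any fixed average accuracy. No stationarity, sparsity or weak coupling is needed.
- **Lower bound (Theorem 3).** No smaller exponent works for all fixed condition numbers, even if a large constant factor in error is tolerated. The hard models have two time-varying chains and occluded frames. The modules may use nonlinear messages, any number of rounds and unlimited computation.
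- **Delay.** With a delay of $d=o(n)$ frames, $\sqrt n$ is replaced by $n/(\sqrt n+d)$, up to logarithmic factors. This connects the online and batch regimes.

## 2. Related work

The multi-chain model descends from products of hidden Markov models [7], and its filter uses the projection onto marginals studied by Boyen and Koller [6]. Gaussian filters that discard cross-covariances in this way can be unstable [18]. Covariance intersection [13] replaces the missing correlations by conservative bounds, and has been used with finite-rate messages [9]. Other methods reconstruct cross-covariances from samples [19] or exploit sparse spatial structure [14]. We know of no earlier method that is near-optimal on our model class with a bit rate sublinear in $n$, and of no earlier polynomial lower bound for this class.

Dagan, Kur and Shamir [8] prove quadratic lower bounds for linear algebra with one-way messages and no bound on the condition number. Interactive lower bounds are known for the vector-in-subspace problem [15] and for interleaved products in finite groups [11]. Closest to our hard problem is the $\Omega(\sqrt N)$ bound of Arunachalam, Girish and Lifshitz [3] for the trace of an alternating product of four $N\times N$ unitary matrices. Our modules need order $N$ frames to express such matrices, so a bound below $N$ bits gives no growing rate per frame. We need a bound close to $N^{3/2}$, at which the modules can already exchange many complete vectors.

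Several of our tools are known. Estimating selected matrix entries by random probing is analyzed by Amsel et al. [2]. The dyadic decomposition of a triangular matrix is classical; see [16]. Barnes, Han and Özgür [5] bound the Fisher information of a message using sub-Gaussian scores, and Girish et al. [10] analyze interactive protocols through conditional means in Gaussian space. The sub-Gaussianity of scores in Lemma 5 is also known; see [1]. The last step of Proposition 4 adapts the cut-and-paste argument of [4]. The main new step is a contraction inequality for the scores of a two-party protocol, modulo matrices of low rank.

## 3. Developing a model of modular inference

There are $k$ modules and frames $t=1,\dots,T$. Module $i$ is a linear state-space model with time-varying coefficients, a state of dimension at most $n$, and a scalar output. Its initial state and noises are independent centered Gaussians. It assigns a density $q_i=\mathcal N(0,J_i^{-1})$ to the feature trajectory $F=(F_1,\dots,F_T)$. We assume

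$$\kappa^{-1}I\preceq J_i\preceq\kappa I. \tag{1}$$

Tying the outputs together and integrating out the states gives the multi-chain law, which we take to generate the data:

$$p(F)\propto\prod_iq_i(F),\qquad F\sim\mathcal N(0,J^{-1}),\qquad J=\sum_iJ_i. \tag{2}$$

A fixed, publicly known set of frames is visible. At a visible frame, $y_t$ is $F_t$ plus independent $\mathcal N(0,1)$ noise. At an occluded frame we put $y_t=0$. The *monolithic filter* knows $J$ and returns the conditional law $\mathcal N(\mu_t,v_t)$ of $F_t$ given $y_1,\dots,y_t$. Its error is $\mathrm{MSE}^*=T^{-1}\sum_tv_t$.

In a *modular filter*, module $i$ initially knows $J_i$ and no other model. In each frame the modules see the new observation and take turns writing bits on a common board. The *public data* are the board, the observations so far, and shared randomness. These determine who writes next and when the frame ends. Each bit is a measurable function of the public data and the writer's model.

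The filter has *delay* $d$ if its estimates $\hat\mu_t,\hat v_t$ are functions of the public data at the end of frame $\min(t+d,T)$. It has *bandwidth* $b$ if it always writes at most $bT$ bits in total. We measure accuracy by

$$\mathrm{MSE}=\frac1T\sum_t\mathbb E(\hat\mu_t-F_t)^2,\qquad 
\mathrm{Cost}=\frac1T\sum_t\mathbb E\,D_{\rm KL}\big(\mathcal N(\mu_t,v_t)\,\|\,\mathcal N(\hat\mu_t,\hat v_t)\big).$$

The second quantity is a filtering version of the posterior cost used in [20].

**Table 1.** Notation.

| Symbol | Meaning |
|---|---|
| $b_*=n/(\sqrt n+d)$ | Critical bandwidth |
| $O_t$ | Diagonal indicator of the visible frames up to $t$ |
| $a=k\kappa+1$ | Each $J+O_t$ has spectrum in $[1/a,a]$ |
| $\Psi$ | Matrix whose row $t$ is row $t$ of $(J+O_t)^{-1}$ |
| $\Phi$ | Lower triangular part of $\Psi$, including the diagonal |
| $\Vert\cdot\Vert$, $\Vert\cdot\Vert_F$ | Operator (or Euclidean) norm, Frobenius norm |

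### 3.1. Online filtering with short messages

Gaussian conditioning gives $\mu=\Phi y$ and $v_t=\Phi_{tt}$. The modules can multiply a public vector $x$ by $J$ cheaply: each posts $J_ix$, which is one number per frame. However, each row of $\Phi$ comes from a different inverse. The following lemma treats all rows at once.

**Lemma 1.** *Let $n'\ge2$ be a power of two and let $\varepsilon>0$. Let $J$ be symmetric, of size at most $n'$, with spectrum in $[k/\kappa,k\kappa]$. There are random matrices $\hat\Psi,\hat\Phi$ with the following properties, where $C=C(k,\kappa,\varepsilon)$.*

1. *Every row of $\mathbb E\hat\Psi-\Psi$ has squared norm at most $\varepsilon$, and $\mathbb E\hat\Phi$ is the lower triangular part of $\mathbb E\hat\Psi$.*
2. *Each is a sum of at most $C$ products of at most $C$ factors. A factor is either $J$ or a random diagonal matrix of norm at most $C\log n'$. The expression can be sampled without knowing $J$.*

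Thus $\|\hat\Psi\|^2$ and $\|\hat\Phi\|^2$ are bounded by some $\Lambda=\mathrm{polylog}\,n'$. Choose a power of two $n'=n\,\mathrm{polylog}\,n$ with $n'\ge n\Lambda/\varepsilon$. Divide time into epochs of length $n'$, the last possibly shorter. Within an epoch, each module uses the corresponding principal submatrix of $J_i$, and all vectors are restricted to that epoch.

**Algorithm 1.** Online filtering in one epoch, with $\ell=\lceil\sqrt n\rceil$.

1. DRAW $\lceil\Lambda/\varepsilon\rceil$ independent copies of $\hat\Phi$. Their average $\bar\Phi$ is accessed only through products with public vectors.
2. PROBE with $\lceil\ell/\varepsilon\rceil$ independent uniform sign vectors $z$. Let $\check\Phi$ be the average of $(\bar\Phi z)z^\top$. Let $\hat v_t$ be $\check\Phi_{tt}$ clipped to $[1/a,a]$.
3. PREDICT at the start of each block of $\ell$ frames: compute $\bar\Phi y^-$, where $y^-$ contains the observations before the block and zeros elsewhere.
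4. UPDATE at each frame $t$ of the block, without communication:
$$\hat\mu_t=(\bar\Phi y^-)_t+\sum_{s\le t,\ s\text{ in the block}}\check\Phi_{ts}y_s.$$

Probing takes about $\ell$ products and prediction takes about $n'/\ell$. Balancing the two gives the square root.

### 3.2. Delayed and batch estimation

When $d\ge\sqrt n$, the modules can wait for a block to end.

**Algorithm 2.** Delayed filtering in one epoch.

1. DRAW and PROBE as above with $\ell=1$, to obtain the variances.
2. ESTIMATE at the end of each block of $d$ frames, and at the end of the epoch. Multiply $\bar\Phi$ by the observations so far, padded with zeros, and report the coordinates in the completed block.

**Theorem 2.** *Fix $k$, $\kappa$ and $\varepsilon>0$. There is a constant $c$ such that, for all sufficiently large $n$ and all $T\ge1$ and $d\ge0$, some modular filter with delay $d$ and bandwidth at most*

$$(1+b_*)(\log n)^c$$

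*achieves $\mathrm{MSE}\le(1+\varepsilon)\,\mathrm{MSE}^*$ and $\mathrm{Cost}\le\varepsilon$ for every model satisfying (1) and every set of visible frames.*

### 3.3. Analyzing the necessary bandwidth

**Theorem 3.** *Fix $0<\delta<1$ and $R\ge1$. There is a $\kappa$ with the following property. Let $k=2$, $T=n$ and $d=d(n)=o(n)$. For all sufficiently large $n$, every modular filter with delay $d$ and bandwidth at most*

$$b_*^{\,1-\delta}/(\log n)^2$$

*has $\mathrm{MSE}>R\cdot\mathrm{MSE}^*$ for some model satisfying (1) and some set of visible frames.*

The proof rests on a *hidden rotation problem*. Fix an integer $h\ge2$, and put $p=2h$, $\theta=1/8$ and $\tau=\theta/\sqrt N$. Let $Y_0,\dots,Y_p\in\mathbb R^{N\times\ell}$ and $G_i,G_i'\in\mathbb R^{N\times N}$ be independent standard Gaussian matrices. Let $D$ be independent and uniform on $SO(\ell)$. Define

$$X_i=\tau Y_iY_{i-1}^\top+G_i+G_i'\quad(1\le i\le p),\qquad A=Y_0,\qquad B=Y_pD^\top. \tag{3}$$

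One player holds the $X_i$ with odd $i$, and the other holds those with even $i$. Both see $A$ and $B$. The product $B^\top X_p\cdots X_1A$ is close to a multiple of $D$, so the players can estimate $D$ by passing $\ell$ vectors of length $N$ along the chain. For long chains they cannot do much better.

**Proposition 4.** *Fix $h\ge2$. Let $N\to\infty$ with $\sqrt N\le\ell=o(N)$, and let*

$$K=O\!\left(N\ell\,(\ell/N)^{1/h}/(\log N)^2\right).$$

*Suppose a randomized protocol exchanges at most $K$ bits and publicly outputs $\hat D$ with $\|\hat D\|_F^2\le\ell$. Then $\mathbb P(\langle\hat D,D\rangle\ge\ell/2)\le1/5$ for large $N$.*

The proof follows the sensitivity of the transcript to the hidden matrices $Y_i$. Outside a small exceptional subspace, this sensitivity contracts with each link away from the ends. At the middle of the chain too little remains to identify $D$.

To obtain Theorem 3, we build a tracker whose occluded blocks are approximately rotated copies of the preceding visible blocks. An accurate filter applies a hidden rotation to fresh data. Replaying one block $\ell$ times then reveals that rotation. All proofs are in Appendix A.

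## 4. Applications

### 4.1. Feedback between two trackers

For a scalar Gaussian feature, the dual-chain filter of [20] exchanges a constant number of scalars per frame. At polylogarithmic precision it falls under Theorem 3. So does every modification that inflates variances, reweights the chains or iterates the exchange a bounded number of times. So does an ensemble method that exchanges $n^{1/2-\delta}$ sampled feature values per frame. None of these stays within a universal constant factor of the monolithic error.

### 4.2. Online and batch processing

With $d=n$, Theorem 2 needs only $\mathrm{polylog}\,n$ bits per frame. The polynomial cost in Theorem 3 is therefore caused by the deadline for each estimate. For $d=\lceil n^x\rceil$ with $0\le x<1$, the optimal bandwidth exponent, taken over all fixed $\kappa$, is exactly

$$\min(1/2,\ 1-x).$$

Delays shorter than $\sqrt n$ do not lower the exponent.

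## 5. Conclusions

Well-conditioned Gaussian modules that know their own models in advance can approach monolithic accuracy with about $\sqrt n$ bits per frame. The exponent cannot be improved over this class, even for two chains.

The exponent is sharp as a supremum over fixed condition numbers: $\kappa$ in Theorem 3 grows as $\delta$ decreases or $R$ increases. The logarithmic power in Theorem 2 depends on $k$, $\kappa$ and $\varepsilon$ and may be large. We count communication averaged over the run and do not count local computation. The case without occlusions, and the case in which models are revealed only frame by frame, may have different exponents.

## Appendix A. Proofs of the theorems

We use three standard facts.

- **(F1)** [21] With probability at least $1-2e^{-t^2/2}$, all singular values of an $N\times\ell$ standard Gaussian matrix, $\ell\le N$, are within $\sqrt\ell+t$ of $\sqrt N$.
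- **(F2)** [12] If $\gamma$ is standard Gaussian and $\nu$ has a smooth positive density, then $D_{\rm KL}(\nu\|\gamma)\le\frac12\mathbb E_\nu\|\nabla\log(d\nu/d\gamma)\|^2$.
- **(F3)** [17] Under Haar measure on $SO(j)$, $j\ge3$, a function that is $L$-Lipschitz in Frobenius norm exceeds its mean by $t$ with probability at most $e^{-cjt^2/L^2}$, where $c>0$ is absolute.

### A.1. The upper bound

**Proof of Lemma 1.** Put $e=\log_2n'$. Choose $u$ uniformly from $\{0,\dots,e\}$, and give each dyadic interval of length $2^u$ an independent uniform sign. Let $\sigma(s)$ be the sign of the interval containing $s$. Define

$$f(s)=\sigma(s)\,\mathbf 1[s\text{ is in the left half of its interval}],$$
$$g(t)=(e+1)\,\sigma(t)\,\mathbf 1[t\text{ is in the right half of its interval}].$$

For $u=0$ both indicators are taken to be one. A pair $s<t$ lies in the two halves of exactly one dyadic interval, so $\mathbb Ef(s)g(t)=\mathbf 1[s\le t]$.

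Since $\|I-(J+O_t)/a\|\le1-a^{-2}$, a bounded number of terms of

$$(J+O_t)^{-1}=a^{-1}\sum_{j\ge0}\big(I-(J+O_t)/a\big)^j$$

gives operator error at most $\sqrt\varepsilon$ for every $t$. Expand this polynomial into words in $J$ and $O_t$.

In a word with $j$ occurrences of $O_t$, use independent pairs $(f_1,g_1),\dots,(f_j,g_j)$. Replace the $i$th occurrence by $\operatorname{diag}(f_i)O_T$, and multiply the word on the left by $\prod_i\operatorname{diag}(g_i)$. The result does not depend on $t$. By independence, the expectation of its row $t$ is row $t$ of the original word.

Summing the words with their coefficients defines $\hat\Psi$. With one further independent pair, put $\hat\Phi=\operatorname{diag}(g)\hat\Psi\operatorname{diag}(f)$. ∎

**Proof of Theorem 2.** Use Algorithm 1 if $d<\sqrt n$ and Algorithm 2 otherwise. We may assume $\varepsilon\le1$. In this proof $C$ depends only on $k$ and $\kappa$.

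*Cutting into epochs.* In module $i$, the outputs after frame $t$ are a linear function of the state at $t$ plus independent noise. Their cross-covariance with the outputs up to $t$ therefore has rank at most $n$. By block inversion, so does the corresponding off-diagonal block of $J_i$.

Let $J^\circ$ be the block diagonal part of $J$ over the epochs, and define $\Psi^\circ,\Phi^\circ$ from it. There are at most $T/n'$ cuts. Hence $\Delta=J^\circ-J$ has rank at most $2knT/n'$, and $\|\Delta\|\le a$.

The resolvent identity, applied row by row, gives $\|\Psi-\Psi^\circ\|_F\le a\|\Psi^\circ\Delta\|_F$. By Lemma 1, $\Psi^\circ$ is a matrix of operator norm at most $\sqrt\Lambda$ plus one of Frobenius norm at most $\sqrt{\varepsilon T}$. Therefore

$$\|\Phi-\Phi^\circ\|_F\le a\big(\sqrt\Lambda\,\|\Delta\|_F+a\sqrt{\varepsilon T}\big)\le C\sqrt{\varepsilon T}.$$

*Sampling.* Regard $\bar\Phi$ as block diagonal over the epochs. Its squared bias and its variance, in Frobenius norm, are each at most $\varepsilon T$. Thus $\mathbb E\|\bar\Phi-\Phi^\circ\|_F^2\le2\varepsilon T$ and $\mathbb E\|\bar\Phi\|_F^2\le CT$.

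Given $\bar\Phi$, the entry $\check\Phi_{ts}$ has mean $\bar\Phi_{ts}$. Its variance is at most $\varepsilon/\ell$ times the squared norm of row $t$ of $\bar\Phi$. At most $\ell$ probed entries are used in each row, so their total expected squared error is at most $C\varepsilon T$.

Both algorithms return $\hat\mu=\tilde\Phi y$ for a matrix $\tilde\Phi$ independent of $y$. Each entry of $\tilde\Phi$ is an entry of $\bar\Phi$, a probed entry, or a zero at a position where $\Phi^\circ$ is zero. Hence $\mathbb E\|\tilde\Phi-\Phi\|_F^2\le C\varepsilon T$. Since $\operatorname{Cov}(y)\preceq(a+1)I$ and $v_t\in[1/a,a]$,

$$\sum_t\mathbb E\big[(\hat\mu_t-\mu_t)^2+(\hat v_t-v_t)^2\big]\le C\varepsilon T. \tag{A.1}$$

*Counting bits.* To multiply a nonzero public $x$ by $J$, each module posts $J_ix/\|x\|$ rounded to multiples of $(n')^{-4}$. This takes $O(\log n')$ bits per coordinate. By Lemma 1, a product $\bar\Phi x$ then costs $\mathrm{polylog}\,n$ bits per frame of the epoch. For large $n$ its error is at most $(n')^{-3}\|x\|$.

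Rounding therefore changes $\check\Phi$ by at most $(n')^{-2}$ in Frobenius norm per epoch. It changes the block products by at most $(n')^{-5}\|y\|^2$ in total squared norm. So (A.1) persists.

The number of products per epoch is $O(n'/\sqrt n+\sqrt n/\varepsilon)$ in Algorithm 1 and $O(n'/d+1/\varepsilon)$ in Algorithm 2. This gives the stated bandwidth.

*Accuracy.* For variances in $[1/a,a]$, the Gaussian divergence is at most $C$ times the bracket in (A.1). Also $\sqrt{\mathrm{MSE}}\le\sqrt{\mathrm{MSE}^*}+\sqrt{C\varepsilon}$ and $\mathrm{MSE}^*\ge1/a$. Running the algorithms with a smaller $\varepsilon$ completes the proof. ∎

### A.2. The hidden rotation problem

We first record a property of scores.

**Lemma 5.** *Let $x$ have a probability density $\pi$ on a Euclidean space, and suppose that for all $x$ and $V$,*

$$\pi(x+V)\ge\pi(x)\exp\big(\langle\zeta(x),V\rangle-\sigma^2\|V\|^2/2\big).$$

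*Then $\mathbb E\zeta\zeta^\top\preceq\sigma^2I$. For any jointly distributed $\Theta$ with at most $M$ values, $\mathbb E\|\mathbb E[\zeta\mid\Theta]\|^2\le2\sigma^2\log M$.*

**Proof.** Integration gives $\mathbb Ee^{\langle\zeta,V\rangle}\le e^{\sigma^2\|V\|^2/2}$. Averaging over $\pm V$ and letting $V\to0$ gives the first claim. For an event $\mathcal E$ of positive probability, take $V=\mathbb E[\zeta\mid\mathcal E]/\sigma^2$. Jensen's inequality gives $\|\mathbb E[\zeta\mid\mathcal E]\|^2\le2\sigma^2\log(1/\mathbb P(\mathcal E))$. Average this over the values of $\Theta$. ∎

**Proof of Proposition 4.** Fixing the random bits makes the protocol deterministic. Constants below may depend on $h$ and on the constant in the bound for $K$. Put

$$r=K/N,\qquad\rho=\lfloor\ell/(\log N)^2\rfloor,\qquad\eta=r/\rho.$$

Then

$$\eta=O\big((\ell/N)^{1/h}\big)\to0,\qquad\eta^{h-1}K=\eta^h\rho N=O(\rho\ell)=o(\ell^2). \tag{A.2}$$

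Let $Z$ be the transcript. For fixed $A$ and $B$, the inputs that produce a given transcript form a rectangle: a set of inputs for one player times a set for the other.

Write $X_i^\circ=\tau Y_iY_{i-1}^\top+G_i$. Symbols without an index, such as $X^\circ$, denote whole tuples. Let $\varphi(X^\circ)$ be the probability of the realized transcript given $X^\circ,A,B$, and define

$$S_i=\mathbb E[G_i'\mid X^\circ,A,B,Z].$$

By the rectangle property, **$S_i$ depends only on $A,B,Z$ and the $X_j^\circ$ with $j\equiv i\pmod 2$.**

The Gaussian shift formula and Jensen's inequality give, for every $\Delta$,

$$\varphi(X^\circ+\Delta)\ge\varphi(X^\circ)\exp\big(\langle S,\Delta\rangle-\|\Delta\|_F^2/2\big). \tag{A.3}$$

Taking $\Delta=S$ shows that $\|S\|_F^2\le2\log(1/\varphi)$. The transcript has entropy at most $K$, so $\mathbb E\|S\|_F^2\le2K$.

By Markov's inequality and (F1), the following event $\mathcal G$ has probability at least $0.98-o(1)$: we have $\|S\|_F^2\le100K$ and, for all $i$,

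$$\|G_i\|\le3\sqrt N,\qquad\|Y_i\|\le2\sqrt N,\qquad\|Y_i^\top Y_i/N-I\|\le C\sqrt{\ell/N}.$$

We study the $N\times\ell$ matrices

$$\alpha_i=\tau S_iY_{i-1},\qquad\beta_i=\tau S_i^\top Y_i.$$

*Step 1: an equation for each interior link.* Fix $2\le i\le p-1$. Condition on $D$, $Z$, $G_{i-1}$, and all $Y_j$ and $X_j^\circ$ with $j\ne i-1$. This fixes $A$, $B$, $X_i^\circ$ and $S_i$. The conditional density of $Y_{i-1}$ is proportional to

$$\exp\big(-\tfrac12\|Y_{i-1}\|_F^2-\tfrac12\|X_i^\circ-\tau Y_iY_{i-1}^\top\|_F^2\big)\,\varphi(X^\circ).$$

Here $\varphi$ varies only through $X_{i-1}^\circ=\tau Y_{i-1}Y_{i-2}^\top+G_{i-1}$. By (A.3), Lemma 5 applies with

$$\zeta=-Y_{i-1}+\tau G_i^\top Y_i+\alpha_{i-1},\qquad\sigma^2=1+\tau^2\|Y_i\|^2+\tau^2\|Y_{i-2}\|^2.$$

Next condition instead on $D$, $Z$, $G_{i+1}$, the $Y_j$ with $j\ne i$, and the $X_j^\circ$ with $j\ne i+1$. This also fixes $X_i^\circ$ and $S_i$. Lemma 5 applies to $Y_i$ with

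$$\zeta'=-Y_i+\tau G_iY_{i-1}+\beta_{i+1},\qquad\sigma'^2=1+\tau^2\|Y_{i-1}\|^2+\tau^2\|Y_{i+1}\|^2.$$

Put $M=\tau X_i^\circ$ and substitute $G_i=X_i^\circ-\tau Y_iY_{i-1}^\top$. The definitions of $\zeta$ and $\zeta'$ become

$$H\binom{Y_{i-1}}{Y_i}=\binom{\alpha_{i-1}}{\beta_{i+1}}-E-\binom{\zeta}{\zeta'},$$

where

$$H=\begin{pmatrix}(1+\theta^2)I&-M^\top\\-M&(1+\theta^2)I\end{pmatrix},\qquad 
E=\theta^2\binom{Y_{i-1}(Y_i^\top Y_i/N-I)}{Y_i(Y_{i-1}^\top Y_{i-1}/N-I)}.$$

On $\mathcal G$ we have $\|M\|\le4\theta^2+3\theta<1/2$, $\|E\|_F^2\le C\ell^2$, and $\sigma^2,\sigma'^2\le2$.

Define $Q=\tau\operatorname{diag}(S_i,S_i^\top)H^{-1}$ when $\|M\|\le1/2$ and $\|S_i\|_F^2\le100K$, and $Q=0$ otherwise. In the first case $\|H^{-1}\|\le2$, so always $\|Q\|_F^2\le Cr$. On $\mathcal G$,

$$\binom{\alpha_i}{\beta_i}=Q\left[\binom{\alpha_{i-1}}{\beta_{i+1}}-E\right]-Q\binom{\zeta}{\zeta'}. \tag{A.4}$$

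The matrix $Q$ is fixed under both conditionings. Split it into its left and right halves. Apply the first part of Lemma 5 to $\zeta$ on $\{\sigma^2\le2\}$ and to $\zeta'$ on $\{\sigma'^2\le2\}$, each under its own conditioning. This gives

$$\mathbb E\Big[\mathbf 1_{\mathcal G}\,\Big\|Q\binom{\zeta}{\zeta'}\Big\|_F^2\Big]\le Cr\ell.$$

By Markov's inequality, there is an event $\mathcal G'\subseteq\mathcal G$ of probability at least $0.9$ on which, for every interior $i$, the last term of (A.4) has squared Frobenius norm at most $Cr\ell\le C\eta\ell^2$.

*Step 2: contraction modulo low rank.* Let $\operatorname{tail}_j(U)$ be the Frobenius distance from $U$ to the matrices of rank at most $j$. Removing the top $\rho$ singular values of $Q$ leaves operator norm at most $\|Q\|_F/\sqrt\rho$. Hence

$$\operatorname{tail}_{j+\rho}(QU)^2\le C\eta\operatorname{tail}_j(U)^2.$$

For $0\le j\le h-1$ put $\rho_j=(2^j-1)\rho$ and

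$$x_j=\max_{j+1\le i\le p-j}\ \left(\operatorname{tail}_{\rho_j}\binom{\alpha_i}{\beta_i}\right)^2.$$

On $\mathcal G'$ we have $x_0\le CK$. Stacking two matrices at most adds their ranks, and $\rho_{j+1}=2\rho_j+\rho$. So (A.4) gives

$$x_{j+1}\le C\eta\,(x_j+\ell^2).$$

By (A.2), $x_{h-1}\le C(\eta^{h-1}K+\eta\ell^2)=o(\ell^2)$. This covers links $h$ and $h+1$. On $\mathcal G'$, some orthogonal projection $P$ of $\mathbb R^\ell$, of rank at most $2^h\rho$, therefore satisfies

$$\|(\alpha_h+\beta_{h+1})(I-P)\|_F^2\le\omega, \tag{A.5}$$

where $\omega=o(\ell^2)$ is deterministic.

Let $\mathcal P$ be a $1/N$-net, in operator norm, of the projections of rank at most $2^h\rho$. The volume bound for their orthonormal bases allows

$$\log|\mathcal P|=O(\rho\ell\log N)=o(\ell^2).$$

On $\mathcal G$ we have $\|\alpha_h+\beta_{h+1}\|_F^2=O(N^2)$. After enlarging $\omega$, we may thus take $P\in\mathcal P$.

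Let $\Theta$ be the first $P\in\mathcal P$ satisfying (A.5). Set $\Theta=\varnothing$ if there is none, or if one of $\|Y_{h\pm1}\|$ exceeds $2\sqrt N$. Then $\mathbb P(\Theta=\varnothing)\le0.1$. Note that $\Theta$ is a function of $X^\circ$, $Z$, $D$ and the $Y_j$ with $j\ne h$.

*Step 3: little information reaches the middle.* Let $\xi$ be the gradient in $Y_h$ of $\log\mathbb P(Z=z,\Theta=P\mid Y,D)$, evaluated at the realized $z$ and $P$. When this probability is written as an integral over $X^\circ$, the matrix $Y_h$ appears only in the Gaussian density of $X^\circ$. Differentiating gives

$$\xi=\tau\,\mathbb E[G_hY_{h-1}+G_{h+1}^\top Y_{h+1}\mid Y,D,Z,\Theta].$$

Given $Y,D,Z$, the tuple $G$ has density proportional to $e^{-\|G\|_F^2/2}\varphi(X^\circ)$. By (A.3), Lemma 5 applies with $\zeta=S-G$ and $\sigma^2=2$. Thus $W=\mathbb E[S-G\mid Y,D,Z,\Theta]$ satisfies

$$\mathbb E\|W\|_F^2\le4\log(|\mathcal P|+1)=o(\ell^2).$$

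We can now rewrite the gradient as

$$\xi=\mathbb E[\alpha_h+\beta_{h+1}\mid Y,D,Z,\Theta]-\tau\big(W_hY_{h-1}+W_{h+1}^\top Y_{h+1}\big).$$

When $\Theta\ne\varnothing$, (A.5) gives $\|\xi(I-\Theta)\|_F\le\sqrt\omega+\|W\|_F$. Therefore

$$\mathbb E\big[\mathbf 1_{\Theta\ne\varnothing}\,\|\xi(I-\Theta)\|_F^2\big]=o(\ell^2). \tag{A.6}$$

For fixed $P\in\mathcal P$, let $\mathcal F_P$ be generated by $D$, $Y_hP$ and the $Y_j$ with $j\ne h$. The matrix $Y_h(I-P)$ is independent of $\mathcal F_P$ and has a standard Gaussian law $\gamma_P$ on its subspace. Let $\lambda_P$ be its conditional density given $\mathcal F_P$ and $Z$, relative to $\gamma_P$.

Let $\nu_P$ be its conditional law given $\mathcal F_P$, $Z$ and also the event $\Theta=P$. The logarithmic gradient of $d\nu_P/d\gamma_P$ is $\xi(I-P)$.

The set $\{\lambda_P>e^t\}$ has $\gamma_P$-measure at most $e^{-t}$. By data processing, its $\nu_P$-measure is at most $(D_{\rm KL}(\nu_P\|\gamma_P)+\log2)/t$. Apply (F2), average, and use (A.6). For every fixed $c>0$ we obtain

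$$\mathbb P\big(\Theta\ne\varnothing,\ \lambda_\Theta>e^{c\ell^2}\big)\to0, \tag{A.7}$$

where the density is evaluated at the realized $Y_h$.

*Step 4: cutting the chain.* Let $\Omega$ consist of the $Y_j$ with $j<h$ and the $Y_jD^\top$ with $j>h$. Then $\Omega$, $Y_h$ and $D$ are independent, and $\Omega$ contains $A$ and $B$.

The matrix $Y_iY_{i-1}^\top$ is determined by $\Omega$ unless $i\in\{h,h+1\}$. For $i=h$ it is determined by $\Omega$ and $Y_h$. For $i=h+1$ it is determined by $\Omega$ and $Y_hD^\top$. These two links belong to different players, so the rectangle property gives

$$\mathbb P(Z=z\mid\Omega,Y_h,D)=f_z(Y_h)\,g_z(Y_hD^\top).$$

The nonnegative functions $f_z,g_z$ depend on $\Omega$, and $\sum_zf_z(U)g_z(U')=1$ for all $U,U'$.

Fix $P\in\mathcal P$. Let $\bar f_z$, $\bar g_z$ and $\pi_z$ be the conditional expectations given $\mathcal F_P$ of $f_z(Y_h)$, of $g_z(Y_hD^\top)$, and of their product. Then

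$$\sum_z\pi_z=\sum_z\bar f_z\bar g_z=1,\qquad\lambda_P=f_Zg_Z/\pi_Z.$$

The quantity $\bar f_z$ does not depend on $D$, and $\bar g_z$ depends on $D$ only through $DP$. Indeed, $Y_hD^\top$ equals $(Y_hP)(DP)^\top$ plus a centered Gaussian matrix whose rows are independent with covariance $I-(DP)(DP)^\top$.

Let $\hat D_z$ be the output on transcript $z$, and let $\mathcal S_z$ be the event $\langle\hat D_z,D\rangle\ge\ell/2$. For large $N$,

$$|\langle\hat D_z,DP\rangle|\le\sqrt{\ell\operatorname{rank}P}\le\ell/4.$$

Given $DP$, the matrix $D$ is uniform on a coset of $SO(\ell-\operatorname{rank}P)$, and $D(I-P)$ has mean zero. By (F3),

$$\mathbb P(\mathcal S_z\mid\Omega,Y_hP,DP)\le e^{-c_0\ell^2}$$

for an absolute $c_0>0$. It follows that $\mathbb E\sum_z\mathbf 1_{\mathcal S_z}\bar f_z\bar g_z\le e^{-c_0\ell^2}$.

Put $t=c_0\ell^2/2$. If $f_zg_z\le e^t\pi_z$, then $f_zg_z\le e^{t/2}\sqrt{\pi_zf_zg_z}$. Two applications of Cauchy–Schwarz give

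$$\mathbb P(\mathcal S_Z,\ \lambda_P\le e^t)
\le e^{t/2}\,\mathbb E\sum_z\mathbf 1_{\mathcal S_z}\sqrt{\pi_z\bar f_z\bar g_z}
\le e^{t/2}\Big(\mathbb E\sum_z\mathbf 1_{\mathcal S_z}\bar f_z\bar g_z\Big)^{1/2}
\le e^{-c_0\ell^2/4}.$$

Sum over $P\in\mathcal P$ and use (A.7):

$$\mathbb P(\mathcal S_Z)\le0.1+o(1)+|\mathcal P|\,e^{-c_0\ell^2/4}=0.1+o(1).\qquad∎$$

### A.3. From tracking to the hidden rotation

**Proof of Theorem 3.** Fix an integer $h\ge\max(2,1/\delta)$, and put $p=2h$ and $q=p+2$. A constant $s\ge2$ will be chosen below in terms of $h$ and $R$. Constants $C$ depend only on $h$, and $n$ is large. Set

$$N=\lfloor n/(q+1)\rfloor,\qquad\ell=\max(\lceil\sqrt N\rceil,d),\qquad m=\lfloor N/(s\ell)\rfloor,\qquad w=m\ell.$$

Since $\ell=o(N)$, we have $N/(2s)\le w\le N/s$.

*The random model.* Draw the matrices in (3) with width $w$ in place of $\ell$. In place of $D$ use $\mathbf D=D_1\oplus\dots\oplus D_m$, where the $D_j$ are independent and uniform on $SO(\ell)$. Put

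$$(L_1,\dots,L_q)=\frac1{4\sqrt N}\,(A,X_1,\dots,X_p,B^\top),$$

and replace any $L_i$ of norm greater than one by zero. Define Gaussian vectors by

$$u_0\sim\mathcal N(0,s^2I_w),\qquad u_i=L_iu_{i-1}+\text{independent standard noise}\quad(1\le i\le q).$$

Split $u_0$ and $u_q$ into $m$ blocks of length $\ell$. The feature trajectory lists, in order:

1. independent standard Gaussian frames, as many as are needed to make $T=n$;
2. the coordinates of $u_1/s,\dots,u_{q-1}/s$;
3. the blocks $u_0^{(1)},u_q^{(1)},\dots,u_0^{(m)},u_q^{(m)}$.

Only the frames of $u_0$ are visible. Write $y\in\mathbb R^w$ for their observations. Its law is $\mathcal N(0,(s^2+1)I)$ whatever the model is.

*Splitting the model between two modules.* Put $c_i=4^{-i}s^{-2}$ for $0\le i<q$, and $c_q=0$. Define

$$\mathcal E_i=\|u_i-L_iu_{i-1}\|^2+c_{i-1}\|u_{i-1}\|^2-c_i\|u_i\|^2.$$

The sum of the $\mathcal E_i$ is the precision form of $u=(u_0,\dots,u_q)$. With $x=\|u_i-L_iu_{i-1}\|^2+\|u_{i-1}\|^2$ we have $\|u_i\|^2\le2x$. Therefore

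$$\mathcal E_i\ge c_{i-1}x/2\ge c_{i-1}\big(\|u_{i-1}\|^2+\|u_i\|^2\big)/6.$$

Let $c=c_{q-1}/12$. Give the two modules the precision forms

$$\sum_{i\text{ odd}}\mathcal E_i+c\big(\|u_q\|^2-\|u_0\|^2\big),\qquad\sum_{i\text{ even}}\mathcal E_i-c\big(\|u_q\|^2-\|u_0\|^2\big),$$

and give each of them precision $1/2$ on the padding frames. Both forms lie between $c\|u\|^2$ and $4\|u\|^2$. In feature coordinates, (1) holds with $\kappa=1/c$, and (2) is the law just described.

Each module depends on the $X_i$ of only one parity. Each has a realization of state dimension $n$: draw the whole trajectory as a static state and read one coordinate per frame.

*The monolithic error.* Put $\chi=4^{-q}\theta^p$. We claim that

$$\mathbb E\|L_q\cdots L_1-\chi\mathbf D\|^2\le C/s. \tag{A.8}$$

Let $E_i=(G_i+G_i')/\sqrt N$. By (F1), with probability $1-o(1)$ all $\|Y_i\|\le2\sqrt N$ and all $\|E_i\|\le3$, so no $L_i$ is replaced by zero.

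Expand $N^{-p/2-1}Y_p^\top X_p\cdots X_1Y_0$ using $X_i/\sqrt N=\theta Y_iY_{i-1}^\top/N+E_i$. Each term is a power of $\theta$ times a product of factors

$$N^{-1}Y_i^\top E_i\cdots E_{j+1}Y_j,\qquad i\ge j.$$

For $i=j$, (F1) shows that the factor is $I+O(s^{-1/2})$ in operator norm. For $i>j$, the matrix $Y_i$ is independent of $E_i\cdots E_{j+1}Y_j$, which has rank at most $w$ and norm $O(\sqrt N)$. So (F1) bounds the factor by $O(\sqrt{w/N})=O(s^{-1/2})$. All these bounds hold with probability $1-o(1)$.

Exactly one term has only factors with $i=j$, and its coefficient is $\theta^p$. Since $\|L_q\cdots L_1\|\le1$ always, (A.8) follows.

Averaging over the model as well as the data, we get

$$\mathbb E\|u_q-\chi\mathbf Dy\|^2\le(C/s)\,s^2w+Cw\le Cn. \tag{A.9}$$

For fixed $\mathbf D$, the estimate $\chi D_jy^{(j)}$ of $u_q^{(j)}$ uses only earlier observations, so the monolithic filter does at least as well. Every other frame has posterior variance at most $q+1$. Hence $\mathbb E\,\mathrm{MSE}^*\le C$.

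*Choosing a block.* Suppose that a modular filter with the stated bandwidth $b$ has $\mathrm{MSE}\le R\cdot\mathrm{MSE}^*$ on all these models. Let $\hat u^{(j)}$ be its estimate of $u_q^{(j)}$. By (A.9),

$$\frac1m\sum_j\frac{\mathbb E\|\hat u^{(j)}/\chi-D_jy^{(j)}\|^2}{(s^2+1)\ell}\le\frac{CRn}{s^2w}\le\frac{CR}{s}. \tag{A.10}$$

Choose $s$ so that the right side is at most $10^{-4}/3$. This fixes $\kappa$ in terms of $\delta$ and $R$.

Let window $j$ consist of the frames of $u_0^{(j)}$, $u_q^{(j)}$ and, if $j<m$, $u_0^{(j+1)}$. Since $d\le\ell$, the estimate $\hat u^{(j)}$ is available by the end of this window. Each frame lies in at most two windows. By Markov's inequality over $j$, there is a fixed $j$ whose term in (A.10) is at most $10^{-4}$ and whose window uses at most $6bn/m$ bits in expectation.

*Replaying the block.* Take an instance of the hidden rotation problem of width $\ell$. The players make it block $j$ of the model. They publicly sample the matrices $Y_i$ and the rotations for the other blocks. They add the resulting terms $\tau Y_iY_{i-1}^\top$ to their private matrices and extend $A$ and $B$. This produces exactly the model distribution above, without communication, and each player can simulate one module.

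They run the filter to the start of window $j$ on publicly sampled observations. They also draw a public uniform orthonormal basis $o_1,\dots,o_\ell$ of $\mathbb R^\ell$.

For each $e=1,\dots,\ell$, they run the window from the same saved board. In run $e$ they use

$$y^{(j)}=\sqrt{s^2+1}\,\varrho_eo_e,$$

where $\varrho_e$ is an independent public chi variable with $\ell$ degrees of freedom, and they sample $y^{(j+1)}$ afresh. Taken separately, each run has the correct distribution.

A run is abandoned if it would exceed $600bn/m$ bits, which happens with probability at most $0.01$. Define $\hat Do_e=\hat u^{(j)}/\|\hat u^{(j)}\|$ from run $e$, or zero if the run is abandoned or the estimate vanishes. Then $\|\hat D\|_F^2\le\ell$.

For a unit vector $x$ we have $\big\|u/\|u\|-x\big\|\le2\|u-x\|$. Also $\mathbb E|\varrho_e/\sqrt\ell-1|\to0$. The choice of $j$ therefore gives

$$\mathbb E\langle\hat D,D\rangle=\sum_e\mathbb E\langle\hat Do_e,Do_e\rangle\ge\big(1-0.02-0.01-o(1)\big)\ell>0.9\,\ell.$$

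Since $n=O(\ell^2)$, $n/m=O(\ell)$ and $b_*=O(N/\ell)$, the total communication is at most

$$bn+600\,\ell bn/m=O(b\ell^2)=O\!\left(N\ell\,(\ell/N)^{1/h}/(\log N)^2\right).$$

Proposition 4 applies. As $\langle\hat D,D\rangle\le\ell$ always, it gives $\mathbb E\langle\hat D,D\rangle\le0.6\,\ell$, a contradiction. ∎
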